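# Online Distributionally Robust Reinforcement Learning without Coverage: Minimax Optimality with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent interacts with a source domain, a $d$-dimensional linear MDP with horizon $H$ and $A$ actions. It must perform well in every target domain whose transition probabilities lie within total variation distance $\rho$ of the source. Earlier online algorithms for linear source domains confine the targets to a $d$-rectangular set, assume a fail state, and obtain explicit rates by assuming that every policy excites every feature direction. We drop all three conditions and determine the minimax average suboptimality over $K$ episodes. For $\rho\le1/2$ and large $K$ it equals, up to logarithmic factors,
$$\sqrt{d\min\{d,\log A\}\,L^3/K}\;+\;\rho L\,V_{\min},\qquad L=\min\{H,1/\rho\}.$$
Here $V_{\min}$ is the smallest optimal robust value of a state, which is zero when there is a fail state. A polynomial-time algorithm attains this bound. In contrast, we show that the $d$-rectangular problem cannot be learned without a coverage condition, even with a fail state.

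## 1 INTRODUCTION

A policy trained in a simulator is usually deployed in an environment with different dynamics. Distributionally robust Markov decision processes (DRMDPs) model this off-dynamics problem by judging a policy under the worst kernel near the source kernel (Iyengar, 2005; Nilim and El Ghaoui, 2005). In the online version, the learner's only data are the trajectories it collects in the source domain.

Large state spaces call for function approximation. However, robust Q-functions need not be linear even when the source kernel is. Liu and Xu (2024) restored linearity by using a $d$-rectangular uncertainty set, which perturbs each latent factor of a linear MDP separately. With total variation (TV) balls and a fail state, they proved an average suboptimality of $\tilde O(d^2H^2/\sqrt K)$ under the condition
$$\mathbb E_\pi[\phi(s_h,a_h)\phi(s_h,a_h)^\top]\succeq (c/d)\,I\quad\text{for every policy }\pi\text{ and step }h.\tag{1.1}$$
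Under (1.1) every policy explores, which removes the central difficulty of online learning. They asked when efficient learning is possible, whether the rates of standard linear MDPs can be matched, and what the lower bounds are. We study these questions together:

> *How well can a robust policy be learned online if we assume only that the source domain is a linear MDP?*

**Our contributions** are the following.

- We give a polynomial-time algorithm for the full $(s,a)$-rectangular TV ball, which contains the $d$-rectangular set. It needs no coverage condition and no normalization of the features. With a fail state, its leading term is at most the optimal rate of a standard linear MDP with horizon $L=\min\{H,1/\rho\}$ (Theorem 5.1).
- Without a fail state, the same algorithm pays one additional term, $\rho LV_{\min}$. We prove that both terms are necessary (Theorem 5.3). The bounds match in $d$, $A$, $H$, $\rho$, $V_{\min}$ and $K$.
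- We prove that without coverage, every algorithm for the $d$-rectangular problem has average suboptimality $\Omega(\rho L^2)$ for every $K$ (Theorem 5.4). Thus the uncertainty set with linear Q-functions is not learnable, while the larger set with nonlinear Q-functions is.

## 2 RELATED WORK

**Episodic linear MDPs.** Jin et al. (2020) proved regret $\tilde O(\sqrt{d^3H^4K})$. He et al. (2023) and Agarwal et al. (2023) reached the leading term $\tilde O(d\sqrt{H^3K})$, matching the lower bound of Zhou et al. (2021). Zhao et al. (2026) reduced the lower-order term. Wagenmaker and Jamieson (2022) and Qiao and Wang (2023) explore linear MDPs by experimental design. For linear bandits, the rate $\sqrt{dK}$ with finitely many actions goes back to Auer (2002).

**DRMDPs.** Shi et al. (2023) settled the tabular TV problem with a generative model. Lu et al. (2024) showed that the online tabular problem has average suboptimality $\Omega(\rho H)$ in general. They also showed that $V_{\min}=0$ removes the shift of support between source and target, and obtained $\tilde O(\sqrt{SAH^2L/K})$ with $S$ states. Our Proposition 3.3 is a quantitative form of their observation. He et al. (2025) treat tabular problems under a bound on visitation ratios.

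**DRMDPs with function approximation.** The $d$-rectangular model was studied offline by Ma et al. (2022) and Blanchet et al. (2023). The fail-state assumption comes from Panaganti et al. (2022). The works closest to ours are Liu and Xu (2024) and Liu, Wang and Xu (2024). The latter improve the rate to $\tilde O(dHL/\sqrt K)$ under a condition like (1.1), and give a lower bound for the $d$-rectangular model. Gu et al. (2025) study policy optimization in that model. Ghosh et al. (2025) handle general function classes through completeness and eluder-type conditions on the robust operator. Our only condition is on the source kernel.

**Borrowed tools.** Our design step adapts the multiplicative algorithm for optimal design (Silvey et al., 1978) and its analysis by Cohen et al. (2019). As a policy update, it is the rule of Dayan and Hinton (1997). We also use median-of-means estimation, leave-one-out leverage bounds (Cohen et al., 2015), barycentric spanners (Awerbuch and Kleinberg, 2008), inverse gap weighting (Abe and Long, 1999; Simchi-Levi and Xu, 2022), and reference-advantage decomposition (Zhang et al., 2020; Xie et al., 2021).

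## 3 DISTRIBUTIONALLY ROBUST MDP WITH A LINEAR SOURCE DOMAIN

### 3.1 Preliminaries

The state space $\mathcal S$ is taken to be countable to avoid measurability remarks. No bound depends on its size. There are $A\ge2$ actions, and we write $x=(s,a)$. The rewards $r_h(x)\in[0,1]$ are known. Each episode starts from an independent draw of an unknown distribution $\mu_0$. Policies may be randomized and may use the history of the current episode.

**Assumption 3.1 (Linear source).** There are known features $\phi_h(x)\in\mathbb R^d$ and unknown vectors $\boldsymbol\mu_h$ of finite signed measures such that $P^0_h(\cdot\mid x)=\langle\phi_h(x),\boldsymbol\mu_h(\cdot)\rangle$.

For $\rho\in[0,1]$, let $\mathcal U^\rho$ be the set of all kernels $P$ with $D_{TV}(P_h(\cdot\mid x),P_h^0(\cdot\mid x))\le\rho$ for all $h$ and $x$. These targets need not be linear. The robust value of $\pi$ is $V_1^{\pi,\rho}=\inf_{P\in\mathcal U^\rho}V_1^{\pi,P}$, where $V_1^{\pi,P}$ is its expected total reward under $P$. By Iyengar (2005), $\sup_\pi V_1^{\pi,\rho}=V_1^{\star,\rho}$, where $V_{H+1}^{\star,\rho}=0$ and
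$$V_h^{\star,\rho}(s)=\max_a\Big\{r_h(s,a)+\inf_{P\in\mathcal U^\rho}\mathbb E_{s'\sim P_h(\cdot\mid s,a)}V_{h+1}^{\star,\rho}(s')\Big\}.\tag{3.1}$$
A learner that runs $\pi^1,\dots,\pi^K$ in the source domain incurs
$$\operatorname{AveSubopt}(K)=\frac1K\sum_{k=1}^K\mathbb E_{s\sim\mu_0}\big[V_1^{\star,\rho}(s)-V_1^{\pi^k,\rho}(s)\big].$$
Throughout, we write
$$L=\min\{H,1/\rho\},\qquad d_A=\min\{d,\log_2A\},\qquad V_{\min}=\inf_sV_1^{\star,\rho}(s).$$
A *fail state* $s_f$ is an absorbing state with zero reward. If one exists, then $V_{\min}=0$.

### 3.2 The Trimmed Bellman Operator

Let $\mathbb P_hf(x)$ and $\mathbb V_hf(x)$ be the mean and variance of $f$ under $P^0_h(\cdot\mid x)$. Let $\mathbb E_\pi$ denote expectation in the source domain, and let $[V]_\alpha=\min\{V,\alpha\}$. Call $w:\mathcal S\to[0,1]$ a *trimming* at $(h,x)$ if $\mathbb P_hw(x)=1-\rho$. Define
$$\mathcal R_hV(x)=\min_{w\text{ a trimming}}\mathbb P_h[wV](x).$$
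Part (i) below is the standard TV duality.

**Proposition 3.2.** Let $V,V':\mathcal S\to[0,H]$. At every $(h,x)$:

1. $\mathcal R_hV=\max_{\alpha\in[0,H]}\{\mathbb P_h[V]_\alpha-\rho\alpha\}$. We refer to this as (i).
2. $\mathcal R_hV-\mathcal R_hV'=\mathbb P_h[w(V-V')]$ for some trimming $w$. We refer to this as (ii).
3. $\mathbb P_hV-\rho\sup V\le\mathcal R_hV\le(1-\rho)\sup V$. We refer to this as (iii).

Set $U_{H+1}^\star=0$, $Q_h^\star=r_h+\mathcal R_hU_{h+1}^\star$ and $U_h^\star(s)=\max_aQ_h^\star(s,a)$. By (iii), $U_h^\star\le L$. Let $\pi^\star$ be a deterministic greedy policy for $Q^\star$, and define
$$g_h(s,a)=U_h^\star(s)-Q_h^\star(s,a),\qquad G(\pi)=\mathbb E_\pi\sum_{h}g_h(x_h).$$

**Proposition 3.3.** Every policy satisfies $\mathbb E_{\mu_0}V_1^{\pi,\rho}\ge\mathbb E_{\mu_0}U_1^\star-G(\pi)$. Moreover, $V_1^{\star,\rho}\le U_1^\star+\rho LV_{\min}$.

It therefore suffices to control $G$, which is an expectation in the source domain.

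## 4 ROBUST VALUE ITERATION WITH DESIGNED EXPLORATION

The function $\mathcal R_hV$ is nonlinear in $\phi_h$, but each $\mathbb P_h[V]_\alpha$ is linear. We estimate these linear functions and maximize over $\alpha$ separately at each pair $x$. Every regression uses data collected after its targets are fixed, so we never need to cover the resulting class of value functions.

### 4.1 Pointwise Regression

An *explorer* consists of a Markov policy $\pi$, acceptance probabilities $\gamma_h(x)\in[0,1]$, and a default policy. At step $h$ it proposes $a\sim\pi_h(\cdot\mid s_h)$ and plays it with probability $\gamma_h(s_h,a)$. At the first rejection it *stops*, and follows the default policy at that step and all later ones. Only transitions made before stopping are recorded.

A *plan* $\Pi$ is a finite list of explorers, each run for one episode. We write $n\times\Pi$ for $n$ copies of the list.

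For a weight function $v>0$ and recorded step-$h$ transitions $D=((x_j,s_j'))_j$, define
$$\lambda(x;D)=\min\Big\{\sum_jc_j^2\frac{v(x_j)}{v(x)}:\ \sum_jc_j\phi_h(x_j)=\phi_h(x)\Big\}\in(0,\infty].\tag{4.1}$$
The minimizer gives the weighted least-squares estimate $\sum_jc_jf(s'_j)$ of $\mathbb P_hf(x)$. If $\lambda=\infty$, the estimate is set to $0$.

The routine $\mathrm{Regress}(h,v,\mathcal F,\Pi)$ takes a finite set $\mathcal F$ of targets $\mathcal S\to[0,H]$. It runs $\Pi$ independently $N$ times, obtaining $D_1,\dots,D_N$, and returns:

- $\hat{\mathbb P}f(x)$, the median of the $N$ estimates, clipped to $[0,H]$;
- $\hat\lambda(x)$, the $\lceil3N/4\rceil$-th smallest of the numbers $\lambda(x;D_i)$.

### 4.2 Exploration Design

Algorithm 1 looks for a plan under which no policy often meets large values of $\lambda$. It estimates from above the future uncertainty of the current explorer, then multiplies each action probability by that estimate. Each $\pi_t$ is run as an explorer with the given $\gamma$ and default policy. We always have $\max_a\gamma_h(s,a)>0$.

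**Algorithm 1.** $\mathrm{Design}(v,\gamma,\text{default},m)$

Let $\pi_1$ be uniform. For $t=1,\dots,T$, set $Z_{t,H+1}=0$, and for $h=H,\dots,1$:

1. Call $\mathrm{Regress}(h,v_h,\emptyset,m\times\pi_t)$ and set $u_{t,h}=\min\{1,\hat\lambda\}$.
2. Set $y\equiv H-h$. Repeat $I$ times: call $\mathrm{Regress}(h,H(y+1/m),\{Z_{t,h+1}\},H^2m\times\pi_t)$ and update
$$y\leftarrow\min\Big\{H-h,\ \hat{\mathbb P}Z_{t,h+1}+3\sqrt{H(y+1/m)\hat\lambda}\Big\}.$$
3. Set $q_{t,h}=\gamma_h\cdot(u_{t,h}+y)$ and $Z_{t,h}(s)=\sum_a\pi_{t,h}(a\mid s)q_{t,h}(s,a)$.
4. Set $\pi_{t+1,h}(a\mid s)=\pi_{t,h}(a\mid s)\,q_{t,h}(s,a)/Z_{t,h}(s)$.

Return the plan with $m$ copies of each of $\pi_1,\dots,\pi_T$.

### 4.3 The Main Algorithm

We first cut the horizon to $\min\{H,\lceil\rho^{-1}\log K\rceil\}$ and merge nearly identical actions, as described in Appendix B.1. In Algorithms 1 and 2, $H$ and $A$ refer to this reduced problem. For a confidence level $\delta$ and absolute constants $C_1,C_2,C_3$, set
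$$\ell=\log(4dHK/\delta),\quad\iota=\ell+\log A,\quad\epsilon=\sqrt{dH^3\iota/K},\quad\epsilon_j=2^{-j}\sqrt{H\epsilon},$$
$$\Theta=C_1\ell^2,\quad I=\lceil C_2\ell\rceil,\quad\zeta=2^{-I},\quad N=\lceil C_3\iota\rceil,\quad T=\lceil H\iota\rceil,\quad M=33H^2,$$
$$m_{j,i}=\Big\lceil\frac{\Theta^22^{-i}d}{T\epsilon_j^2}+\frac{\Theta dH^2}{\epsilon_j}\Big\rceil.$$
Let $J$ be the least $j$ with $\epsilon_j\le\epsilon$. Let $m_\star$ be the least power of two that is at least $\Theta^2dH^5/\epsilon$. The variable $\alpha$ ranges over the grid $\{0,\zeta,2\zeta,\dots,H\}$. If $\epsilon>1$, any policy may be played. The algorithm halts once $K$ episodes have been used.

**Algorithm 2.** DR-VIDE (Distributionally Robust Value Iteration with Designed Exploration)

*Stage I (screening).* All actions start active. For $m=1,2,4,\dots,m_\star$:

1. Let $\Pi=\mathrm{Design}(H^2,\mathbf 1\{\text{active}\},\text{any policy using active actions},m)$.
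2. Set $\underline V_{H+1}=\overline V_{H+1}=W_{H+1}=0$. For $h=H,\dots,1$, call Regress with weight $H^2$, plan $M\times\Pi$, and targets $[\underline V_{h+1}]_\alpha$, $[\overline V_{h+1}]_\alpha$ and $\underline V_{h+1}^2/H$. Write $\hat{\mathcal R}V=\max_\alpha\{\hat{\mathbb P}[V]_\alpha-\rho\alpha\}$. With clipping to $[0,H-h+1]$, set
$$b_h=H\min\{1,3\hat\lambda^{1/2}\}+2H\zeta,\qquad\underline Q_h=\operatorname{clip}(r_h+\hat{\mathcal R}\underline V_{h+1}-b_h),$$
$$\overline Q_h=\max\{\underline Q_h,\ \operatorname{clip}(r_h+\hat{\mathcal R}\overline V_{h+1}+b_h)\},$$
$$v_h=H+\big(H\hat{\mathbb P}[\underline V_{h+1}^2/H]-(\hat{\mathbb P}\underline V_{h+1})^2+3Hb_h\big)_+.$$
Let $\underline V_h,\overline V_h,W_h$ be the maxima over active actions of $\underline Q_h,\ \overline Q_h,\ \overline Q_h-\underline Q_h$, respectively.
3. Deactivate $a$ at $(h,s)$ if $\overline Q_h(s,a)<\underline V_h(s)$.

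*Stage II (refinement).* Freeze the output of the last round and set $\hat Q\equiv0$. Given $\hat Q$, write $\hat V_h=\max_a\hat Q_h$ and $\hat g_h=\hat V_h-\hat Q_h$, and let $\hat\pi$ pick an active maximizer. For $j=0,\dots,J-1$:

4. Let $\gamma^{(i)}_h=\mathbf 1\{\text{active}\}/(1+\hat g_h/(2^i\epsilon_j))$ for $0\le i<j$, and let $\gamma^{(j)}_h=\mathbf 1\{\text{active}\}$. Let $\Pi$ be the concatenation of $\mathrm{Design}(v,\gamma^{(i)},\hat\pi,m_{j,i})$ over the *levels* $i=0,\dots,j$.
5. For all $h$, obtain $\hat{\mathbb P}^{\rm ref}_h$ from $\mathrm{Regress}(h,v_h,\{[\underline V_{h+1}]_\alpha\},HM\times\Pi)$. These $H$ calls share their episodes.
6. Compute a new $\hat Q$ backwards, starting from $\hat V_{H+1}=0$. At step $h$, let
$$f_\alpha=[\min\{\hat V_{h+1},\underline V_{h+1}+1\}]_\alpha-[\underline V_{h+1}]_\alpha,$$
and obtain $\hat{\mathbb P}^{\rm adv}_h$ from $\mathrm{Regress}(h,v_h/H,\{f_\alpha\},M\times\Pi)$. For inactive actions set $\hat Q_h=0$. For active actions, let $\hat Q_h$ be the projection onto $[\underline Q_h,\overline Q_h]$ of
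$$r_h+\max_\alpha\big\{\hat{\mathbb P}_h^{\rm ref}[\underline V_{h+1}]_\alpha+\hat{\mathbb P}_h^{\rm adv}f_\alpha-\rho\alpha\big\}.$$

Play the final $\hat\pi$ in all remaining episodes.

**Remark 4.1.** Step 4 prices exploration by the estimated gaps. In a standard MDP, the errors in these gaps telescope along a trajectory. Under $\mathcal R_h$ they do not: each step leaves behind the error on the trimmed mass, where all of the error may be concentrated. Bounding these terms one at a time would cost a factor of $H$. Lemma B.6 avoids this loss by showing that a trajectory is trimmed only $O(\ell)$ times and bounding the error at each of those stopping times.

## 5 MAIN THEORETICAL RESULTS

Below, $\tilde O$ hides an absolute constant and a fixed power of $\log(4dHK/\delta)$. It hides no dependence on $A$.

**Theorem 5.1.** Under Assumption 3.1, for every $\rho\in[0,1]$, $K\ge2$ and $\delta\in(0,1)$, DR-VIDE satisfies, with probability at least $1-\delta$,
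$$\operatorname{AveSubopt}(K)\le\rho LV_{\min}+\tilde O\bigg(\sqrt{\frac{d\,d_AL^3}{K}}+\frac{d\,d_A^3L^{16}}{K}\bigg).$$
It uses $\operatorname{poly}(d,H,A,K,1/\delta)$ arithmetic operations and evaluations of $\phi$ and $r$.

With a fail state, the leading term is at most $\tilde O(dL^{3/2}/\sqrt K)$ for every finite action set. This is the rate of He et al. (2023) for standard linear MDPs, with $L$ in place of $H$. Taking one-hot features gives the tabular case.

**Corollary 5.2.** For a tabular source with $S$ states and $V_{\min}=0$, DR-VIDE has average suboptimality $\tilde O(\sqrt{SAL^3/K}+SAL^{16}/K)$.

The leading term improves that of Lu et al. (2024) by the factor $H/L$. We next show that neither main term of Theorem 5.1 can be improved.

**Theorem 5.3.** There is an absolute constant $c>0$ such that the following holds. Let $d\ge4$, $H\ge3$, $\rho\le1/2$, $V_0\in[0,H]$ and $K\ge d\,d_AL$. For every algorithm there is a linear source with $V_{\min}\le V_0$ on which
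$$\mathbb E\operatorname{AveSubopt}(K)\ge c\Big(\rho LV_0+\sqrt{d\,d_AL^3/K}\Big).$$

Finally, consider the $d$-rectangular model. There the features lie in the probability simplex, the factors $\mu_{h,i}$ are distributions, and each factor may be replaced by any distribution within TV distance $\rho$.

**Theorem 5.4.** Let $H\ge2$ and $\rho\le1/2$. For every algorithm and every $K$, there is a $d$-rectangular linear DRMDP with $d=6$, three states, two actions and a fail state on which
$$\mathbb E\operatorname{AveSubopt}(K)\ge\rho L^2/1024.$$

**Remark 5.5.** For $\rho\ge1/H$, this is a constant fraction of the largest possible robust value $L$. So some condition like (1.1) is unavoidable in the $d$-rectangular model. The reason is that its robust value depends on how $P^0$ is factorized, which source trajectories need not reveal. The value for $\mathcal U^\rho$ depends only on $P^0$. By convexity of TV, $\mathcal U^\rho$ contains the $d$-rectangular set. Our policies are therefore protected against all of its targets, although measured against a more conservative benchmark.

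## 6 CONCLUSION

We determined the minimax rate of online TV-robust learning in linear MDPs. When $V_{\min}=0$, robustness has no statistical cost in the leading term and shortens the effective horizon. Otherwise it costs $\Theta(\rho LV_{\min})$ in the worst case.

Our analysis assumes i.i.d. initial states, and our exploration policies use one bit of memory within an episode. The exponent of $L$ in the lower-order term is large, and we have not tried to optimize it. Reducing it and allowing adversarial initial states remain open.

## References

- Abe and Long (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- Agarwal, Jin and Zhang (2023). VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. *COLT*.
- Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.
- Awerbuch and Kleinberg (2008). Online linear optimization and adaptive routing. *JCSS*.
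- Blanchet, Lu, Zhang and Zhong (2023). Double pessimism is provably efficient for distributionally robust offline reinforcement learning. *NeurIPS*.
- Cohen, Cousins, Lee and Yang (2019). A near-optimal algorithm for approximating the John ellipsoid. *COLT*.
- Cohen, Lee, Musco, Musco, Peng and Sidford (2015). Uniform sampling for matrix approximation. *ITCS*.
- Dayan and Hinton (1997). Using expectation-maximization for reinforcement learning. *Neural Computation*.
- Ghosh, Atia and Wang (2025). Online robust reinforcement learning with general function approximation. arXiv:2512.18957.
- Gu, He, Liu and Xu (2025). Policy regularized distributionally robust Markov decision processes with linear function approximation. arXiv:2510.14246.
- He, Liu, Wang and Xu (2025). Sample complexity of distributionally robust off-dynamics reinforcement learning with online interaction. *ICML*.
- He, Zhao, Zhou and Gu (2023). Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*.
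- Iyengar (2005). Robust dynamic programming. *Mathematics of Operations Research*.
- Jin, Yang, Wang and Jordan (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- Liu, Wang and Xu (2024). Upper and lower bounds for distributionally robust off-dynamics reinforcement learning. arXiv:2409.20521.
- Liu and Xu (2024). Distributionally robust off-dynamics reinforcement learning: Provable efficiency with linear function approximation. *AISTATS*.
- Lu, Zhong, Zhang and Blanchet (2024). Distributionally robust reinforcement learning with interactive data collection. arXiv:2404.03578.
- Ma et al. (2022). Distributionally robust offline reinforcement learning with linear function approximation. arXiv:2209.06620.
- Nilim and El Ghaoui (2005). Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*.
- Panaganti, Xu, Kalathil and Ghavamzadeh (2022). Robust reinforcement learning using offline data. *NeurIPS*.
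- Qiao and Wang (2023). Near-optimal deployment efficiency in reward-free reinforcement learning with linear function approximation. *ICLR*.
- Shi et al. (2023). The curious price of distributional robustness in reinforcement learning with a generative model. *NeurIPS*.
- Silvey, Titterington and Torsney (1978). An algorithm for optimal designs on a finite design space. *Communications in Statistics*.
- Simchi-Levi and Xu (2022). Bypassing the monster. *Mathematics of Operations Research*.
- Wagenmaker and Jamieson (2022). Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. *NeurIPS*.
- Xie, Jiang, Wang, Xiong and Bai (2021). Policy finetuning. *NeurIPS*.
- Zhang, Zhou and Ji (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*.
- Zhao, Di, He, Zhao, Ji and Gu (2026). Efficient variance-aware reinforcement learning in time-inhomogeneous linear MDPs. arXiv:2611.23596.
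- Zhou, Gu and Szepesvári (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*.

## A PROOF OF THE PROPOSITIONS

### A.1 Proof of Proposition 3.2

For any trimming $w$ and any $\alpha$, we have $[V]_\alpha\le wV+(1-w)\alpha$. Hence $\mathbb P_h[V]_\alpha-\rho\alpha\le\mathbb P_h[wV]$. Equality holds when $\alpha$ is a $(1-\rho)$-quantile of $V$ and $w$ equals $1$ on $\{V<\alpha\}$, $0$ on $\{V>\alpha\}$, and a suitable constant on $\{V=\alpha\}$. This proves (i) and shows that the minimum is attained.

If $w,w'$ are minimizers for $V,V'$, then
$$\mathbb P_h[w(V-V')]\le\mathcal R_hV-\mathcal R_hV'\le\mathbb P_h[w'(V-V')].$$
A convex combination of $w$ and $w'$ gives (ii). Part (iii) follows from $0\le w\le1$ and $\mathbb P_hw=1-\rho$. ∎

### A.2 Proof of Proposition 3.3

Fix $P\in\mathcal U^\rho$. The measure $\min\{P_h(\cdot\mid x),P_h^0(\cdot\mid x)\}$ has mass at least $1-\rho$. So some trimming satisfies $w_h(x,\cdot)P^0_h(\cdot\mid x)\le P_h(\cdot\mid x)$. For $x=(s,a)$,
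$$U_h^\star(s)\le g_h(x)+r_h(x)+\mathbb P_h[w_hU_{h+1}^\star](x).$$
Iterating, with $\omega_h=\prod_{t<h}w_t(x_t,s_{t+1})\le1$, gives
$$U_1^\star(s)\le\mathbb E_\pi\Big[\sum_h\omega_h(r_h+g_h)\,\Big|\,s_1=s\Big]\le V_1^{\pi,P}(s)+\mathbb E_\pi\Big[\sum_hg_h\,\Big|\,s_1=s\Big].$$
Taking the infimum over $P$ and averaging over $s$ proves the first claim.

By (3.1), $\inf_sV_h^{\star,\rho}(s)$ is nonincreasing in $h$, so it is at most $V_{\min}$. Moving the trimmed mass to any one state gives a distribution in the TV ball. Hence the infimum in (3.1) is at most $\mathcal R_hV_{h+1}^{\star,\rho}+\rho V_{\min}$.

By Proposition 3.2(ii), $D_h=\sup(V_h^{\star,\rho}-U_h^\star)_+$ then satisfies $D_h\le(1-\rho)D_{h+1}+\rho V_{\min}$. Therefore $D_1\le\min\{1,\rho H\}V_{\min}=\rho LV_{\min}$. ∎

## B PROOF OF THE MAIN RESULTS

### B.1 Proof of Theorem 5.1

**Reductions.** Cut the horizon to $H'=\min\{H,\lceil\rho^{-1}\log K\rceil\}$, with $H'=H$ if $\rho=0$, and act arbitrarily afterwards. If $H'<H$, Proposition 3.2(ii) shows that $U_1^\star$ falls by at most $(1-\rho)^{H'}L\le L/K$. Also, $H'\le L(1+\log K)$ and $\rho H'\le1+\log K$.

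At each $(h,s)$, choose a basis among the vectors $\phi_h(s,a)$ in which all of them have coordinates in $[-2,2]$. Such a basis exists and can be found in polynomial time (Awerbuch and Kleinberg, 2008). Partition the space of coordinates and rewards into cubes of side $\eta=1/(2dH^2K)$, and keep one action per occupied cube. Repeat actions so that all states have equally many.

By Proposition 3.2(i), two actions in one cube have values of $r_h+\mathcal R_hV$ within $\eta+dH\eta$ of each other. So $U_1^\star$ falls by at most $1/K$. Afterwards $\iota=O(d_A\ell)$.

Apply the first claim of Proposition 3.3 to the reduced problem and the second to the original one. It remains to prove, for the reduced problem, where $\rho H\le\ell$, that
$$\sum_kG(\pi^k)=O\big(\ell^6\sqrt{dH^3\iota K}+dH^{16}\iota^3\big).\tag{B.1}$$

**Conventions.** If $\epsilon>1$, then (B.1) follows from $G\le H^2$. So assume $\epsilon\le1$. Then $\iota\le K$, $\epsilon\ge K^{-1/2}$ and $J=O(\ell)$. Since $G\ge0$, we may analyze the whole schedule even if it exceeds $K$ episodes.

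The letter $C$ denotes absolute constants that do not depend on $C_1,C_2,C_3$. The longest plan has length $n_{\max}=e^{O(\ell)}$, which does not depend on $C_2$ or $C_3$. Given $C_1$, we choose $C_2$ so that
$$100H^4n_{\max}\zeta\le1.\tag{B.2}$$
In particular, $H^4\zeta\le1/m$ for every block size $m$ in use. We absorb terms in $\zeta$ in this way without further comment. Rounding $\alpha$ up to the grid loses at most $\zeta$ in Proposition 3.2(i).

Call a state $s$ *exceptional* for a call of Regress if some $x=(s,a)$ violates one of
$$|\hat{\mathbb P}f(x)-\mathbb P_hf(x)|\le3\sqrt{v(x)\hat\lambda(x)}\quad\text{for all }f\in\mathcal F,\tag{E1}$$
$$\Pr\nolimits_D[\lambda(x;D)\le\hat\lambda(x)]\ge\tfrac12,\qquad\Pr\nolimits_D[\lambda(x;D)\ge\hat\lambda(x)]\ge\tfrac18.\tag{E2}$$
Here $D$ is a fresh run of that call's plan. Let $\mathcal B$ be the set of states that are exceptional for at least one call.

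**Lemma B.1 (Good event).** For large $C_3$, with probability at least $1-\delta$, we have $\mu_0(\mathcal B)\le\zeta$ and $P^0_h(\mathcal B\mid x)\le\zeta$ for all $h,x$.

We work on this event from now on. States outside $\mathcal B$, and pairs at such states, are called *good*. A trajectory is *clean* if it avoids $\mathcal B$. Under any policy, this fails with probability at most $H\zeta$. A policy is *admissible* if it plays active actions at all good states. Switching between admissible policies at a stopping time gives an admissible policy.

**Lemma B.2 (Design).** For each call $\Pi=\mathrm{Design}(v,\gamma,\cdot,m)$ there are functions $u_h$ with values in $(0,1]$ such that:

- (a) Every policy satisfies $\mathbb E_\pi\sum_h\Gamma_hu_h(x_h)\le CdH/m$, where $\Gamma_h=\prod_{t\le h}\gamma_t(x_t)$.
- (b) Suppose a later call of Regress at step $h$ has weight proportional to $v_h$ and a plan containing $M'\times\Pi$, with $M'\ge33$. Then $\min\{1,TM'\hat\lambda\}\le8u_h$ at good pairs.

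**Lemma B.3 (Screening).** After the Stage I round with block size $m$:

- (a) $\pi^\star$ is admissible, and $\underline V_h\le U_h^\star\le\overline V_h$ at good states.
- (b) If $V:\mathcal S\to[0,H-h]$ lies between $\underline V_{h+1}$ and $\overline V_{h+1}$ at good states, then $\underline Q_h\le r_h+\mathcal R_hV\le\overline Q_h$ at good pairs.
- (c) Every admissible $\pi$ satisfies
$$\mathbb E_\pi\sum_hb_h^2\le\frac{CdH^3}m,\qquad\mathbb E_\pi W_h(s_h)^2\le\frac{CdH^4}m,\qquad G(\pi)\le CH^3\sqrt{\frac dm}.$$

From here on, admissibility refers to the final active sets. For large $C_1$, part (c) with $m=m_\star$ gives
$$\mathbb E_\pi\sum_hW_h(s_h)^2\le\epsilon/\Theta,\qquad G(\pi)\le\epsilon_0.\tag{B.3}$$

**Lemma B.4 (Total variance).** Let $\pi$ be admissible, and let $\tau$ be a stopping time for $\sigma(x_1,\dots,x_h)$. Then
$$\mathbb E_\pi\Big[\mathbf 1\{\text{clean}\}\sum_{h\ge\tau}v_h(x_h)\Big]\le9H^2\Pr(\tau\le H)+C\epsilon_0.$$

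For an estimate $\hat Q$, define
$$\hat G(\pi)=\mathbb E_\pi\sum_h\hat g_h(x_h),\qquad\beta_h=|\hat Q_h-r_h-\mathcal R_h\hat V_{h+1}|,\qquad B(\pi)=\mathbb E_\pi\sum_h\beta_h(x_h).$$
A superscript $j$ refers to the estimate at the start of phase $j$, and $J$ to the final one.

**Lemma B.5 (Residuals).** For $j<J$ and admissible $\pi$, we have $B^{j+1}(\pi)\le(C\ell/\Theta)(\epsilon_j+\hat G^j(\pi))$.

**Lemma B.6 (Gap comparison).** Let $\epsilon'\ge1/(2\sqrt K)$. Suppose a Stage II estimate satisfies $B(\pi)\le(\epsilon'+G(\pi))/(160\ell)$ for all admissible $\pi$. Then all admissible $\pi$ satisfy
$$\tfrac12(\epsilon'+G(\pi))\le\epsilon'+\hat G(\pi)\le2(\epsilon'+G(\pi)).\tag{B.4}$$

**Proof of (B.1).** We first show by induction that $\hat G^j$ satisfies (B.4) with $\epsilon'=\epsilon_j$. For $j=0$, this follows from $\hat G^0=0$ and (B.3). If it holds for $j$, Lemma B.5 gives
$$B^{j+1}(\pi)\le(4C\ell/\Theta)(\epsilon_{j+1}+G(\pi)).$$
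For large $C_1$ the factor is at most $1/(160\ell)$, so Lemma B.6 completes the induction. In particular, the final greedy policy has $\hat G^J=0$, and hence $G\le\epsilon_J\le\epsilon$.

Let $\kappa=INTH^3$. The Stage I round with block size $m$ uses at most $C\kappa m$ episodes. Each has $G\le CH^3\sqrt{d/m}$, by Lemma B.3 for the previous round, or trivially if $m=1$. So Stage I costs at most
$$C\kappa H^3\sqrt{dm_\star}\le C\kappa\Theta dH^{11/2}/\sqrt\epsilon.$$

In phase $j$, level $i$ uses at most $C\kappa m_{j,i}$ episodes. For $i<j$ we have $\gamma^{(i)}_h\hat g_h\le2^i\epsilon_j(1-\gamma_h^{(i)})$. An explorer stops at most once, and its default policy has zero estimated gaps. Hence it has $\hat G^j\le2^i\epsilon_j$, and (B.4) gives $G\le4\cdot2^i\epsilon_j$. For $i=j$, (B.3) gives $G\le\epsilon_0=2^j\epsilon_j$. So Stage II costs at most
$$C\kappa\sum_{j<J}\sum_{i\le j}m_{j,i}2^i\epsilon_j\le\frac{C\ell IN\Theta^2dH^3}\epsilon+C\kappa\Theta dH^2\sqrt{H/\epsilon}.$$
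Since $\kappa\Theta=O(\ell^3\iota^2H^4)$, the total is
$$K\epsilon+O\Big(\frac{\ell^6dH^3\iota}\epsilon+\frac{\ell^3dH^{19/2}\iota^2}{\sqrt\epsilon}\Big).$$
By the AM–GM inequality, the last fraction is at most $\ell^6dH^3\iota/\epsilon+dH^{16}\iota^3$. Substituting $\epsilon$ proves (B.1).

**Running time.** Each call of Regress is stored as $N$ Gram matrices with their pseudo-inverses and $N|\mathcal F|$ coefficient vectors. Any step-$h$ function of the algorithm can be evaluated at a state by going through the stored step-$h$ calls in order. The numbers of calls, targets and episodes are all polynomial. ∎

### B.2 Proof of Theorem 5.3

Both lower bounds use the following fact.

**Lemma B.7.** Let $\mathcal U$ be any uncertainty set, and let $\tilde P\in\mathcal U$ have optimal non-robust value functions $\tilde V,\tilde Q$. Suppose $\tilde P_h(\cdot\mid x)$ minimizes the mean of $\tilde V_{h+1}$ over $\mathcal U$ for all $h,x$. Then the robust suboptimality of any policy $\pi$ is at least
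$$\mathbb E^{\pi,\tilde P}\sum_h\big(\tilde V_h(s_h)-\tilde Q_h(x_h)\big).$$

We give one family of instances for each term of the theorem. This suffices because a maximum is at least half a sum. Surplus actions are duplicates, and surplus feature coordinates are zero.

**The term $\rho LV_0$.** Take states $s_g,z_0,z_1$ with rewards $1,\ 0,\ V_0/H$. The initial state $s_g$ is absorbing. At step $h$, from either $z_0$ or $z_1$, action $\theta_h\in\{1,2\}$ leads to $z_1$ and the other action leads to $z_0$. This is a linear MDP with $\phi(s_g,\cdot)=e_3$ and $\phi(z_0,a)=\phi(z_1,a)=e_a$.

Let $\tilde P=(1-\rho)P^0+\rho\delta_{z_0}$. Backward induction gives $\tilde V_h(s_g)\ge\tilde V_h(z_1)\ge\tilde V_h(z_0)$. Since $P^0$ is deterministic, Lemma B.7 applies. Also, $V_{\min}\le\tilde V_1(z_0)\le V_0$.

Draw the $\theta_h$ independently and uniformly. The source data do not depend on them. Under $\tilde P$, the state at step $h$ lies in $\{z_0,z_1\}$ with probability
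$$1-(1-\rho)^{h-1}\ge\frac{\rho L(h-1)}{2H}.$$
The action there is wrong with probability $1/2$. For $h<H$, a wrong action has gap $(1-\rho)V_0/H$. The expected suboptimality of every episode is therefore at least
$$\frac{V_0}{4H}\sum_{h=2}^{H-1}\frac{\rho L(h-1)}{2H}\ge\frac{\rho LV_0}{72}.$$

**The statistical term.** We adapt the chain of Zhou et al. (2021). Set
$$H_0=\lfloor L/2\rfloor,\quad d'=\lfloor(d-2)/2\rfloor,\quad n=\min\{\lfloor\log_2A\rfloor,d'\},\quad S=\lfloor d'/n\rfloor,$$
$$p=\frac1{8H_0},\qquad\Delta=\frac n8\sqrt{Sp/K}.$$
Then $H_0\ge L/4$, $n\ge d_A/5$ and $Sn\ge d/10$. The condition on $K$ gives $\Delta\le p/2$.

There are $S$ waiting states with reward $0$, an absorbing state $s_g$ with reward $1$, and a fail state $s_f$. The initial state is a uniform waiting state, and the actions are $a\in\{\pm1\}^n$. Let $\phi(i,a)=\frac1n\sum_je_{(i,j,a_j)}$, and give $s_g$ and $s_f$ one coordinate each.

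For $h\le H_0$, factor $(i,j,b)$ leads to $s_g$ with probability $\rho+p+\Delta b\theta_{hij}$, where $\theta_{hij}\in\{\pm1\}$. Otherwise it leads to a uniform waiting state. For $h>H_0$ it leads to $s_f$.

Let $\tilde P$ move mass $\rho$ from $s_g$ to $s_f$ in every transition that can reach $s_g$. We have $\rho H_0\le1/2$ and $H\ge2H_0$. Under $\tilde P$, a waiting state ever reaches $s_g$ with probability at most $3pH_0/2$. So for $h\le H_0$ and every waiting state $i$,
$$\tilde V_{h+1}(s_g)\ge H_0/2,\qquad\tilde V_{h+1}(i)\le\tilde V_{h+1}(s_g)/2.\tag{B.5}$$
Thus $s_g$ is the best state and $s_f$ the worst, and Lemma B.7 applies. Each coordinate with $a_j\ne\theta_{hij}$ adds at least $\Delta H_0/(2n)$ to the gap at $(h,i)$. Under $\tilde P$, any policy has $s_h=i$ with probability at least $(1-H_0(\rho+3p/2))/S\ge1/(4S)$.

Consider two instances that differ only in $\theta_{hij}$. A source episode visits $(h,i)$ with probability at most $1/S$. There the two Bernoulli parameters differ by $2\Delta/n$ and lie in $[p/2,11/16]$. The KL divergence between the laws of all $K$ episodes is thus at most $32K\Delta^2/(Sn^2p)=1/2$. By Pinsker's inequality, their TV distance is at most $1/2$.

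For a fixed policy, the $\tilde P$-probabilities of the events $\{s_h=i,a_j=1\}$ and $\{s_h=i,a_j=-1\}$ do not depend on $\theta_{hij}$. They sum to at least $1/(4S)$. So on average over the two instances, $\pi^k$ meets the event $\{s_h=i,a_j\ne\theta_{hij}\}$ with probability at least $1/(16S)$.

Average over $\theta$ and sum over the $H_0Sn$ triples $(h,i,j)$. The expected suboptimality of every episode is at least $\Delta H_0^2/32\ge c\sqrt{d\,d_AL^3/K}$. ∎

### B.3 Proof of Theorem 5.4

Keep $H_0$, $s_g$ and $s_f$ from the previous construction, with a single waiting state $z$. Let $\phi(z,a)=(e_{a,1}+e_{a,2})/2$ for $a\in\{1,2\}$. For $h\le H_0$ and $\theta_h\in\{1,2\}$, define the factors as follows.

- The two factors of action $\theta_h$ are $2\rho\delta_{s_g}+(1-2\rho)\delta_z$ and $\delta_z$.
- Both factors of the other action equal $\rho\delta_{s_g}+(1-\rho)\delta_z$.

For $h>H_0$, all four factors equal $\delta_{s_f}$. The source kernel does not depend on $\theta$.

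Obtain $\tilde P$ by moving mass $\rho$ to $s_f$ in every factor other than $\delta_{s_f}$. Take this mass from $s_g$ if the factor charges $s_g$, and from $z$ otherwise. Under $\tilde P$, both actions fail with probability $\rho$. Action $\theta_h$ reaches $s_g$ with probability $\rho/2$, and the other action never does.

Since $\rho H_0/2\le1/4$, (B.5) holds again. So each modified factor is a minimizer, and Lemma B.7 applies. A wrong action has gap at least $\rho H_0/8$. For $h\le H_0$, we have $s_h=z$ with probability at least $1-3\rho H_0/2\ge1/4$.

For independent uniform $\theta_h$, the action is wrong with probability $1/2$. The expected suboptimality of every episode is at least $\rho H_0^2/64\ge\rho L^2/1024$. ∎

## C PROOF OF TECHNICAL LEMMAS

We use two standard facts, proved in Appendix D.

**Lemma C.1.** There is a measure $\bar\mu$ of total mass at most $2dH+1$ with $\mu_0\le\bar\mu$ and $P_h^0(\cdot\mid x)\le\bar\mu$ for all $h,x$.

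**Lemma C.2.** (a) If $D$ contains disjoint lists $D_i$, then $1/\lambda(x;D)\ge\sum_i1/\lambda(x;D_i)$.

(b) Let $D$ come from $n$ copies of one explorer, and let $\nu$ be the sub-probability law of its recorded step-$h$ pair. Then $\mathbb E_D\int\min\{1,\lambda(x;D)\}\,\nu(dx)\le2d/n$.

### C.1 Proof of Lemma B.1

Fix a call of Regress and condition on everything before its episodes. Let $\mathcal B'$ be the set of states exceptional for the calls completed by then.

**The weights bound the variances outside $\mathcal B'$.** We check that $\mathbb V_hf\le v$ there for every target $f$.

- In step 2 of Algorithm 2, this holds because $f\in[0,H]$.
- In step 2 of Algorithm 1, we have $y\ge\mathbb P_hZ_{t,h+1}$. Initially this follows from $Z_{t,h+1}\le H-h$, and later from (E1) for the preceding call. Hence $\mathbb V_hZ_{t,h+1}\le Hy$.
- In step 5, (E1) for the last Stage I round bounds the error of each estimate in $v_h$ by $b_h$. This gives
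$$H+\mathbb V_h\underline V_{h+1}\le v_h\le H+\mathbb V_h\underline V_{h+1}+6Hb_h.\tag{C.1}$$
Truncation at $\alpha$ does not increase variance.
- In step 6, the maximizer of $\underline Q_h$ is still active, so $\underline V_h\le\hat V_h\le\overline V_h$ everywhere. Thus $f_\alpha\in[0,1]$, while $v_h/H\ge1$.

**A fixed pair is rarely exceptional.** Suppose $\bar\mu(\mathcal B')\le\zeta$, and fix $x$ and $f$. By (B.2), one run of the plan records a step-$h$ state in $\mathcal B'$ with probability at most $1/100$. Given the recorded pairs, the next states are independent. If none of these pairs has its state in $\mathcal B'$ and $\lambda(x;D_i)<\infty$, the estimate is unbiased with variance at most $v(x)\lambda(x;D_i)$.

By Chebyshev's inequality, the error exceeds $3\sqrt{v(x)\lambda(x;D_i)}$ with probability at most $1/9+1/100<1/8$. By Hoeffding's inequality, this happens in fewer than $N/4$ runs, except with probability $e^{-N/32}$. At least $3N/4$ runs have $\lambda(x;D_i)\le\hat\lambda(x)$. So more than half of the estimates satisfy the bound in (E1), and then so does their clipped median.

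By Hoeffding's inequality again, $\hat\lambda(x)$ lies between the lower $1/2$-quantile and the lower $7/8$-quantile of $\lambda(x;D)$, except with probability $2e^{-N/32}$. This gives (E2).

**Conclusion.** The exceptional set of the call therefore has conditional expected $\bar\mu$-measure at most $(2dH+1)A(|\mathcal F|+2)e^{-N/32}$. Both $|\mathcal F|$ and the number $n_c$ of calls are $e^{O(\ell)}$, independently of $C_3$. For large $C_3$, Markov's inequality shows that this measure exceeds $\zeta/n_c$ with probability at most $\delta/n_c$.

A union bound over the first call at which this happens gives $\bar\mu(\mathcal B)\le\zeta$ with probability at least $1-\delta$. The argument needs no independence between the calls that share episodes. ∎

### C.2 Proof of Lemma B.2

Let $u_h,\bar Z_h,\bar q_h$ be the geometric means over $t$ of $u_{t,h},Z_{t,h},q_{t,h}$.

**Each explorer meets little uncertainty.** Fix $t$, and let $\nu_h$ be the law of the recorded step-$h$ pair of $\pi_t$. We write $\nu_h(f)$ for the integral of $f$. At good pairs, (E2) gives $\min\{1,\hat\lambda(x)\}\le8\,\mathbb E_D\min\{1,\lambda(x;D)\}$. So for a call with plan $n\times\pi_t$, Lemma C.2(b) gives
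$$\nu_h(\min\{1,\hat\lambda\})\le16d/n+\zeta\le17d/n.\tag{C.2}$$
Consider an update $y\to y'$ in step 2, and write $Z=Z_{t,h+1}$. At good pairs, (E1) and the AM–GM inequality give
$$y'\le\mathbb P_hZ+\min\Big\{H,6\sqrt{H(y+1/m)\hat\lambda}\Big\}\le\mathbb P_hZ+\frac{y+1/m}{H+1}+18H^2\min\{1,\hat\lambda\}.$$
Integrating and using (C.2) with $n=H^2m$, we get
$$\nu_h(y')\le\nu_h(\mathbb P_hZ)+\frac{\nu_h(y)}{H+1}+\frac{Cd}m.$$
After $I$ updates the initial value contributes at most $H2^{-I}=H\zeta$. So the final $y$ satisfies $\nu_h(y)\le(1+1/H)\nu_h(\mathbb P_hZ)+Cd/m$.

Let $z_h$ be the expectation of $Z_{t,h}(s_h)\mathbf 1\{\text{not stopped before step }h\}$ under $\pi_t$. Then $z_h=\nu_h(u_{t,h}+y)$ and $z_{h+1}=\nu_h(\mathbb P_hZ)$. Hence $z_h\le(1+1/H)z_{h+1}+Cd/m$, and so $z_1\le CdH/m$. A geometric mean is at most the arithmetic mean, so
$$\mathbb E_{\mu_0}\bar Z_1\le CdH/m.\tag{C.3}$$

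**Part (a).** The updates in step 4 telescope:
$$\prod_t\frac{q_{t,h}(s,a)}{Z_{t,h}(s)}=A\,\pi_{T+1,h}(a\mid s)\le A.$$
Since $T\ge H\log A$, this gives $\bar q_h(s,a)\le e^{1/H}\bar Z_h(s)$.

At good pairs, $q_{t,h}\ge\gamma_h(u_{t,h}+\mathbb P_hZ_{t,h+1})$. The geometric mean is concave and positively homogeneous, and hence superadditive. By Jensen's inequality, at good pairs,
$$\gamma_h(u_h+\mathbb P_h\bar Z_{h+1})\le\bar q_h\le e^{1/H}\bar Z_h.$$
At other pairs the left side is at most $H$. For any policy, put $\xi_h=\mathbb E_\pi[\Gamma_{h-1}\bar Z_h(s_h)]$, with $\Gamma_0=1$. Then
$$\mathbb E_\pi[\Gamma_hu_h(x_h)]+\xi_{h+1}\le e^{1/H}\xi_h+H\zeta.$$
Multiplying by $e^{-h/H}$ and summing gives $\mathbb E_\pi\sum_h\Gamma_hu_h\le e(\xi_1+H^2\zeta)$. Now apply (C.3).

**Part (b).** Fix a good $x$. We may assume $u_h(x)<1/8$. Let $\sigma$ be the sum of $1/u_{t,h}(x)$ over those $t$ with $u_{t,h}(x)<1$. By the AM–GM inequality,
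$$\sigma\ge\frac T{u_h(x)}-T\ge\frac T{2u_h(x)}.$$
Rescaling the weight does not change $\lambda$. A fresh run $D$ of the later plan contains independent runs $D_{t,i}$ of $m\times\pi_t$, for $i\le M'$. By Lemma C.2(a),
$$\frac1{\lambda(x;D)}\ge\sum_{t:\,u_{t,h}(x)<1}\ \sum_{i\le M'}\frac{\mathbf 1\{\lambda(x;D_{t,i})\le u_{t,h}(x)\}}{u_{t,h}(x)}.$$
By (E2) for the calls in step 1, the right side has mean at least $M'\sigma/2$. Its variance is at most $M'\sigma^2/4$. Chebyshev's inequality gives
$$\Pr\nolimits_D\big[\lambda(x;D)\ge4/(M'\sigma)\big]\le4/M'<1/8.$$
By (E2) for the later call, $\hat\lambda(x)<4/(M'\sigma)\le8u_h(x)/(TM')$. ∎

### C.3 Proof of Lemma B.3

At good pairs, for $V\in\{\underline V_{h+1},\overline V_{h+1}\}$, (E1) and the grid error give
$$|\hat{\mathcal R}V-\mathcal R_hV|\le b_h-H\zeta.\tag{C.4}$$

**Part (b).** By Proposition 3.2(ii), any $V$ as in the statement satisfies
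$$\mathcal R_h\underline V_{h+1}-H\zeta\le\mathcal R_hV\le\mathcal R_h\overline V_{h+1}+H\zeta.$$
Combine this with (C.4). Clipping preserves the inequalities because $r_h+\mathcal R_hV\in[0,H-h+1]$.

**Part (a).** By induction over rounds, assume $\pi^\star$ is admissible at the start of the round. Backward induction using (b) gives $\underline Q_h\le Q_h^\star\le\overline Q_h$ and $\underline V_h\le U_h^\star\le\overline V_h$ at good states. There $\overline Q_h(s,\pi_h^\star(s))\ge U_h^\star(s)\ge\underline V_h(s)$, so $\pi_h^\star(s)$ stays active.

**Part (c).** First let $\pi$ be admissible for the active sets at the start of the round. On clean trajectories $\Gamma_h=1$, and Lemma B.2(b) gives $b_h^2\le16H^2u_h+8H^2\zeta^2$. We have $b_h\le2H$ everywhere. The first bound now follows from Lemma B.2(a).

Clipping is monotone and 1-Lipschitz, and $0\le\overline V_{h+1}-\underline V_{h+1}\le W_{h+1}$. So (C.4) and Proposition 3.2(ii) give, at every pair,
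$$\overline Q_h-\underline Q_h\le4b_h+H\mathbf 1\{s\in\mathcal B\}+\mathbb P_hW_{h+1}.$$
Let $\pi'$ follow $\pi$ before step $h$, and afterwards play the maximizers that define $W$. It is admissible at the start of the round. Unrolling the last display and applying the Jensen and Cauchy–Schwarz inequalities gives
$$\mathbb E_\pi W_h(s_h)^2\le H\,\mathbb E_{\pi'}\sum_t\big(4b_t+H\mathbf 1\{s_t\in\mathcal B\}\big)^2\le CdH^4/m.$$

Finally, let $a$ survive step 3 at a good state $s$. Since $\underline V_h(s)\le\overline Q_h(s,a)$,
$$g_h(s,a)\le(\overline V_h-\underline V_h)(s)+\underline V_h(s)-\underline Q_h(s,a)\le2W_h(s).$$
Summing over $h$ gives the bound on $G$. ∎

### C.4 Proof of Lemma B.4

By (C.1) and Lemma B.3(a), at good pairs,
$$v_h\le H+2\mathbb V_hU_{h+1}^\star+2\mathbb P_hW_{h+1}^2+2H^2\zeta+6Hb_h.$$
By Lemma B.3(c) with $m=m_\star$, the last three terms have total expectation at most $C\epsilon_0$.

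Let $Y_h=H+h-1-U_h^\star(s_h)\in[0,2H]$. Since $\rho U_{h+1}^\star\le1$, Proposition 3.2(iii) gives $U_h^\star(s_h)\ge\mathbb P_hU_{h+1}^\star(x_h)-1$. So $Y$ is a nonnegative submartingale under every policy. It follows that
$$\mathbb V_hU_{h+1}^\star(x_h)\le\mathbb E[Y_{h+1}^2\mid x_1,\dots,x_h]-Y_h^2.$$
Multiply by $\mathbf 1\{h\ge\tau\}$, take expectations and telescope. This gives $\mathbb E_\pi\sum_{h\ge\tau}\mathbb V_hU_{h+1}^\star\le4H^2\Pr(\tau\le H)$. ∎

### C.5 Proof of Lemma B.5

Let $u^{(i)}$ be the functions of Lemma B.2 for level $i$ of phase $j$. We claim that, at every good active pair and for every $i\le j$, the new residual satisfies
$$\beta_h\le3\sqrt{\frac{v_hu_h^{(i)}}{TH^3}}+8Hu_h^{(i)}+\mathbb P_hW_{h+1}^2+\zeta.\tag{C.5}$$
If $u_h^{(i)}\ge1/8$, this holds because $\beta_h\le H$. Otherwise we bound each source of error.

- By (E1) and Lemma B.2(b), each of the two regressions has error at most $3(8v_hu_h^{(i)}/(THM))^{1/2}$ for all $\alpha$. Their sum is at most the first term of (C.5).
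- Capping $\hat V_{h+1}$ at $\underline V_{h+1}+1$ changes it by at most $(W_{h+1}-1)_+\le W_{h+1}^2$.
- The grid contributes $\zeta$.
- The projection does not increase the error, by Lemma B.3(b).

Fix an admissible $\pi$, and write $\hat F=\epsilon_j+\hat G^j(\pi)$ and $\Sigma_h=\sum_{t\le h}\hat g_t^j(x_t)$. Let $i(h)$ be the least $i\in\{0,\dots,j-1\}$ with $\Sigma_h\le2^i\epsilon_j$, or $j$ if there is none.

Since $1/(1+z)\ge e^{-z}$, on a clean trajectory the product $\Gamma_h$ for level $i(h)$ is at least $1/e$. So Lemma B.2(a) gives
$$\mathbb E_\pi\sum_h\mathbf 1\{\text{clean},\,i(h)=i\}\,u_h^{(i)}\le CdH/m_{j,i}.\tag{C.6}$$

Let $\tau_i$ be the first $h$ with $i(h)\ge i$. By Markov's inequality, $\Pr(\tau_i\le H)\le2^{1-i}\hat F/\epsilon_j$, and this is trivial for $i=0$. Also, $\epsilon_j>\epsilon$ implies $\epsilon_0\le H2^{-j}$. So Lemma B.4 gives
$$\mathbb E_\pi\sum_h\mathbf 1\{\text{clean},\,i(h)=i\}\,v_h\le CH^22^{-i}\hat F/\epsilon_j.\tag{C.7}$$

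Apply (C.5) at step $h$ with $i=i(h)$. By the Cauchy–Schwarz inequality, (C.6) and (C.7), its first two terms contribute, at level $i$, at most
$$C\sqrt{\frac{2^{-i}d}{Tm_{j,i}}\cdot\frac{\hat F}{\epsilon_j}}+\frac{CdH^2}{m_{j,i}}\le\frac C\Theta\Big(\sqrt{\epsilon_j\hat F}+\epsilon_j\Big)\le\frac{C\hat F}\Theta.$$
There are at most $C\ell$ levels. By (B.2) and (B.3), the remaining terms and the trajectories that are not clean contribute at most $C\epsilon/\Theta$. ∎

### C.6 Proof of Lemma B.6

Write $F=\epsilon'+G$, $\hat F=\epsilon'+\hat G$, $c=1/(160\ell)$ and $e_h=\hat V_h-U_h^\star$. Let $\Lambda<\infty$ be the supremum of $F/\hat F$ over admissible policies. By Proposition 3.2(ii), there are trimmings $w_h(x,\cdot)$ such that
$$\big|\hat Q_h-Q_h^\star-\mathbb P_h[w_he_{h+1}]\big|=\beta_h.\tag{C.8}$$

Run an admissible $\pi$. Mark step $1$, and mark step $h+1\le H$ with probability $1-w_h(x_h,s_{h+1})$. Given the past up to $x_h$, this mark has probability exactly $\rho$. So the number of marks after step $1$ is $\mathrm{Binomial}(H-1,\rho)$. Let $\tau_1<\tau_2<\cdots$ be the marked steps. A term indexed by a nonexistent $\tau_k$ is taken to be zero.

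We have $\hat g_h-g_h=e_h-(\hat Q_h-Q_h^\star)$. Summing over $h$ and using (C.8) gives
$$|\hat F(\pi)-F(\pi)|\le B(\pi)+\sum_k\mathbb E|e_{\tau_k}(s_{\tau_k})|.\tag{C.9}$$

Equation (C.8) also gives
$$(e_h)_+(s)\le\big(\beta_h+\mathbb P_h(e_{h+1})_+\big)(s,\hat\pi_h(s)),\qquad(e_h)_-(s)\le\big(\beta_h+\mathbb P_h(e_{h+1})_-\big)(s,\pi_h^\star(s)).$$
Let $\pi'$ and $\pi''$ follow $\pi$, simulate the marks, and switch at step $\tau_k$ to $\hat\pi$ and $\pi^\star$, respectively. Both are admissible. Unrolling the last display gives
$$\mathbb E|e_{\tau_k}(s_{\tau_k})|\le B(\pi')+B(\pi'').$$
Gaps are nonnegative and vanish along the corresponding greedy policy. Hence $\hat F(\pi')\le\hat F(\pi)$ and $F(\pi'')\le F(\pi)$. The hypothesis now gives
$$\mathbb E|e_{\tau_k}(s_{\tau_k})|\le c\Lambda\hat F(\pi)+cF(\pi).$$

Use this bound for $k\le k_0=\lceil8\ell\rceil$. Since $\rho H\le\ell$, the remaining terms of (C.9) total at most
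$$H^2\Pr[\mathrm{Binomial}(H-1,\rho)\ge k_0]\le H^22^{-k_0}e^{\rho H}\le H^2e^{-4\ell}\le\epsilon'/16.$$
As $(k_0+1)c\le1/16$ and $\epsilon'\le F$, every admissible policy satisfies
$$|\hat F-F|\le F/8+\Lambda\hat F/8.$$
Using $F\le\Lambda\hat F$, we get $F\le(1+\Lambda/4)\hat F$. Taking the supremum gives $\Lambda\le4/3$. Then $\hat F\le9F/8+\hat F/6$, so $\hat F\le2F$. ∎

### C.7 Proof of Lemma B.7

By backward induction, the greedy policy for $\tilde Q$ has value at least $\tilde V_1$ under every $P\in\mathcal U$. So the optimal robust value is at least $\tilde V_1$. The robust value of $\pi$ is at most $V_1^{\pi,\tilde P}$. Finally, telescoping shows that $\mathbb E_{\mu_0}[\tilde V_1-V_1^{\pi,\tilde P}]$ equals the stated sum of gaps. ∎

## D PROOF OF SUPPORTING LEMMAS

### D.1 Proof of Lemma C.1

For fixed $h$, the distributions $P_h^0(\cdot\mid x)$ form a bounded set whose span has dimension $k\le d$. Choose $x_1,\dots,x_k$ whose distributions have absolute determinant at least half the supremum. By Cramer's rule, every $P_h^0(\cdot\mid x)$ is a combination of these $k$ distributions with coefficients in $[-2,2]$. It is therefore at most $2\sum_iP^0_h(\cdot\mid x_i)$. Sum these measures over $h$ and add $\mu_0$. ∎

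### D.2 Proof of Lemma C.2

For (a), average the minimizers of (4.1) for the lists $D_i$, with weights proportional to $1/\lambda(x;D_i)$. The result is feasible for $D$ and has objective value $(\sum_i1/\lambda(x;D_i))^{-1}$.

For (b), run the explorer $n+1$ times. Let $\psi_j=\phi_h(x_j)/\sqrt{v(x_j)}$, with $\psi_j=0$ if episode $j$ records nothing at step $h$. The leverage score of $\psi_j$ is
$$l_j=\min\Big\{\|c\|_2^2:\ \sum_{i\le n+1}c_i\psi_i=\psi_j\Big\}.$$
The $l_j$ are the diagonal entries of a projection of rank at most $d$, and they are exchangeable. So $\mathbb E\,l_{n+1}\le d/(n+1)$.

Let $D$ consist of the first $n$ episodes, and suppose the last episode records a pair. With $\lambda=\lambda(x_{n+1};D)$,
$$l_{n+1}=\min_t\{t^2+(1-t)^2\lambda\}=\frac\lambda{1+\lambda}\ge\frac12\min\{1,\lambda\},$$
where the fraction is read as $1$ if $\lambda=\infty$. Taking expectations proves the claim. ∎
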